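\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Information and Energy Transmission with Sampled Block Harvesters: Exact Loss Exponent and Sharp Threshold for Finite-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study simultaneous information and energy transmission (SIET) when the harvested energy is an unknown bounded function of a whole block of $n$ channel outputs, and the designer can only take noisy energy readings at chosen input blocks. For every known memoryless channel with a finite input alphabet and capacity $C>0$, and every rate $R<C$, we determine the exact exponent in $n$ of the minimax energy loss after $e^{ns}$ experiments. The formula involves one use of the channel and an optimization over complex polynomials, and nonadaptive experiments attain it. It has a sharp threshold $S$. For $s>S$ the loss decays exponentially, while for $s<S$ it is asymptotically at least a fraction $1-R/C$ of the full energy range. The threshold strictly exceeds $C$ unless capacity is achieved by inputs with mutually singular outputs. We characterize the channels for which $S$ equals the exponent of exhaustive search; they include the erasure channels with erasure probability at most $1/2$. For a fixed finite constellation in Gaussian noise, $S\sim C\log(1/C)$ at low signal to noise ratio, and Sobolev smoothness of any fixed order changes neither the exponent nor the threshold.
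\end{abstract}

\section{Introduction}
A signal that carries a message can also power its receiver. The tradeoff between the two uses is described by the capacity-energy function \cite{Varshney2008}, and the optimal signals depend strongly on the harvesting circuit \cite{ClerckxZSNKP2019}. Real circuits are nonlinear and are known mainly through measurements. This raises the question of how many measurements a near-optimal SIET design requires.

Seo and Varshney \cite{SeoV2019} posed this question, building on work of Niesen, Shah, and Wornell on sampled distortion measures \cite{NiesenSW2006}. They took the harvesting function to be a Sobolev function on $[0,1]$ and bounded the loss through the error of reconstructing it. For noisy samples they obtained an upper bound on the energy loss, with no converse. Seo and Kim \cite{SeoK2023} treated functions of bounded variation on $[0,1]$ using wavelets. Multicarrier and spread-spectrum signals are among the examples in \cite{SeoV2019}, where a block of symbols is identified with one point of the interval. However, the energy drawn from such a signal depends jointly on all its subcarriers \cite{Clerckx2018}, and rectifiers also have memory \cite{ShaninCS2020}. The difficulty of modeling harvesters has led to designs learned from data \cite{VarastehHC2020}. To our knowledge, the amount of data needed when the harvester acts on a whole block has not been determined.

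This paper determines it, to first order in the exponent, for every known memoryless channel with a finite input alphabet $\cX$ and capacity $C>0$. The harvester is an arbitrary function from blocks of $n$ outputs to $[0,1]$. As in \cite{SeoV2019}, an experiment returns a noisy reading of the mean energy delivered by a chosen input. Our main result, Thm.~\ref{thm:main}, says that at any rate $R<C$ the minimax energy loss after $e^{ns}$ adaptive experiments with Gaussian reading noise is
\begin{align*}
e^{-nE(s)+o(n)},
\end{align*}
where $E(s)$ is given in Def.~\ref{def:E}. The formula is single-letter in the sense that it involves one channel use, although it optimizes over polynomials of unbounded degree. The function $E$ vanishes up to a threshold $S$ and is positive beyond it. Below the threshold we prove a strong converse: the loss is asymptotically at least $1-R/C$. For pure energy transfer, $R=0$, the limiting loss therefore jumps from one to zero at $S$.

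One might expect $S=C$, since a channel resolves about $e^{nC}$ input blocks. If each received waveform were recorded together with its energy, importance sampling \cite{ChatterjeeD2018} would indeed succeed with about $e^{nC}$ experiments; a related capacity governs bandits with observed outcomes \cite{EldowaCMR2024}. With energy readings alone the answer is different. We show that $S>C$ unless capacity is achieved by inputs with mutually singular outputs, and we determine exactly when $S=\log|\cX|$ (Thm.~\ref{thm:threshold}). For example, a binary erasure channel that erases half its symbols resolves about $2^{n/2}$ blocks but requires $2^{n-o(n)}$ experiments. For a fixed constellation in Gaussian noise, $S/C$ diverges like $\log(1/C)$ at low signal to noise ratio (SNR) (Thm.~\ref{thm:lowsnr}). For the same channels, a Sobolev condition of fixed order on the harvester, which sets the rate of convergence in \cite{SeoV2019}, does not affect $E$ or $S$ (Thm.~\ref{thm:sobolev}).

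Several earlier ideas enter the proofs. The reduction of a minimax risk to a modulus of continuity, and its dual form as a bias-variance tradeoff, come from functional estimation \cite{DonohoL1991, PolyanskiyW2019}. Complex analysis was used to evaluate such a modulus in population recovery, which also has a transition at erasure probability $1/2$ \cite{PolyanskiySW2017}. Our modulus is a $K$-functional. Li, Qiu, and Zhang \cite[Thm.~9]{LiQZ2026} found the exponential rate of a $K$-functional by combining Fekete's lemma with complex interpolation, and George, Berta, and Tomamichel \cite{GeorgeBT2026} used a related comparison of real and complex interpolation. The proof of Prop.~\ref{prop:exponent} follows their scheme. Those works interpolate between two fixed multiplicative norms. Here the experimenter chooses one of the norms by choosing the design, and the optimized norm is not multiplicative. Lem.~\ref{lem:dual} handles this by optimizing over a family of designs on the unit circle, in the spirit of interpolation of families of norms \cite{CoifmanCRSW1982}. The strong converse needs two further steps: an interpolation parameter of order $1/n$, and an amplification based on the approximate degree of symmetric Boolean functions \cite{Paturi1992}.

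Sec.~\ref{sec:formulation} sets up the model and defines $E$ and $S$. Sec.~\ref{sec:loss} proves the main theorem and its consequence for information loss. Sec.~\ref{sec:threshold} compares the threshold with capacity, and Sec.~\ref{sec:gaussian} treats Gaussian channels. Open questions are in Sec.~\ref{sec:conclusion}, and the amplification lemma is in the Appendix.

\section{Problem Formulation} \label{sec:formulation}
We use the SIET model of \cite{Varshney2008, SeoV2019}, with a block of $n$ channel uses in the role of one symbol. A codeword consists of many blocks, and the harvester acts on each block separately. Logarithms are natural.

\subsection{Channel and Harvester}
The input alphabet $\cX$ is finite with $k=|\cX|$, and the output alphabet $\cY$ is any measurable space. Input $x$ produces the output law $W_x$, and a block $\bx\in\cX^n$ produces $W^n_{\bx}=W_{x_1}\otimes\cdots\otimes W_{x_n}$. The channel is known and has capacity $C>0$. We write $\delta_x$ for the unit vector at $x$, and
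\begin{align*}
(W^nu)(\bx)=\int u\,dW^n_{\bx},\qquad hW^n=\sum_{\bx}h(\bx)W^n_{\bx},\qquad \ip{h}{\alpha}=\sum_{\bx}h(\bx)\alpha(\bx).
\end{align*}
The pairing is bilinear also for complex vectors. The \emph{type} of a block is its empirical distribution. With $N_n=(n+1)^k$, there are at most $N_n$ types, and the blocks of type $P$ have $P^n$-probability at least $1/N_n$ \cite{CsiszarK2011}.

A \emph{harvester} is a measurable function $b:\cY^n\to[0,1]$. Its \emph{harvesting function} is $\beta=W^nb$, and $\Gamma_n$ is the set of all such $\beta$. For a distribution $p$ on $\cX^n$, let $I(p)$ be the mutual information across $W^n$. The energy-capacity and capacity-energy functions are
\begin{align*}
B_\beta(R)=\max_{p:\,I(p)\ge nR}\ip{p}{\beta},\qquad C_\beta(B)=\max_{p:\,\ip{p}{\beta}\ge B}\tfrac1n I(p).
\end{align*}

\subsection{Sampling and Losses}
A \emph{strategy} performs $m$ experiments. In the $i$th it chooses a block $\bX_i$, possibly at random and using earlier readings, and observes
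\begin{align*}
T_i=\beta(\bX_i)+Z_i .
\end{align*}
The $Z_i$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$, with $\sigma>0$ fixed. The strategy then outputs an input distribution $\hat p$, from which the codebook is drawn. The minimax energy loss at rate $R$ is
\begin{align}
\Delta_n(R,m)=\inf\ \sup_{\beta\in\Gamma_n}\mathbb{E}\big[B_\beta(R)-\ip{\hat p}{\beta}\big], \label{eq:loss}
\end{align}
where the infimum is over strategies that always have $I(\hat p)\ge nR$. The quantity in brackets is the shortfall in delivered energy, and it lies in $[0,1]$.

\subsection{Exponent and Threshold}
For a complex vector $h$ on $\cX^n$ and a strictly positive distribution $Q$ on the same set, let
\begin{align*}
\|h\|_W=\sup_{|u|\le1}|\ip{h}{W^nu}|,\qquad \|h\|_Q=\Big(\sum_{\bx}\frac{|h(\bx)|^2}{Q(\bx)}\Big)^{1/2},
\end{align*}
where $u$ may be complex. The first is the total variation norm of the measure $hW^n$, and it will control bias. The second will control variance. Note that $|\sum_{\bx}h(\bx)|\le\|h\|_W\le\|h\|_Q$.

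Now take $n=1$. For a distribution $P$ on $\cX$ and a complex matrix $g$ with rows $g_x\in\mathbb{C}^{\cX}$, put
\begin{align*}
U_P(g)=\sum_xP(x)\log\|g_x\|_W,\qquad V_P(g)=\inf_{Q>0}\sum_xP(x)\log\|g_x\|_Q .
\end{align*}
Sums weighted by $P$ run over $\supp P$. Let $\mathcal{G}$ be the set of $k\times k$ matrix polynomials $g(z)$ for which $g(0)$ is the identity. Let $\mu$ be the uniform probability measure on the unit circle.

\begin{defi} \label{def:E}
For $s\ge0$, let
\begin{align}
E(s,P)=\sup_{g\in\mathcal{G}}\int\max\Big\{-U_P(g(z)),\ \frac s2-V_P(g(z))\Big\}\,d\mu(z). \label{eq:E}
\end{align}
The \emph{loss exponent} is $E(s)=\min_PE(s,P)$, and the \emph{sampling threshold} is $S=\max\{s\ge0:E(s)=0\}$.
\end{defi}

The next lemma shows, among other things, that the minimum and the maximum exist.

\begin{lem} \label{lem:basic}
The function $E(s,P)$ is jointly convex, lower semicontinuous in $P$, and nondecreasing and $\frac12$-Lipschitz in $s$. With $H$ denoting entropy,
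\begin{align}
\tfrac12(s-H(P))^+\le E(s,P)\le \tfrac s2. \label{eq:Ebounds}
\end{align}
If $P_j\to P$, then $E(s,P_j)\to E(s,P)$. If in addition $E(s,P)=0$ and $0\le s'<s$, then $E(s',P_j)=0$ for all large $j$.
\end{lem}
\begin{IEEEproof}
The constant polynomial has $U_P=0$ and $V_P=H(P)/2$, which gives the lower bound. Each row sum of $g(z)$ is a polynomial equal to one at the origin, so the integral of its log-modulus is nonnegative. Hence $\int U_P\,d\mu\ge0$, and the upper bound follows from $V_P\ge U_P$.

The claims about $s$ are clear from \eqref{eq:E}. Since $U_P$ is linear and $V_P$ is concave in $P$, the integrand is jointly convex. For fixed $g$ it is also lower semicontinuous in $P$ and bounded below, so Fatou's lemma gives lower semicontinuity.

If $P_j\to P$, we can write $P_j=q_jP+(1-q_j)P_j'$ with distributions $P'_j$ and weights $q_j\to1$. Convexity and $E(0,\cdot)=0$ give $E(q_js,P_j)\le q_jE(s,P)$. The last two claims follow.
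\end{IEEEproof}

In particular $E(s)$ is convex, $S\le\log k$, and
\begin{align}
\tfrac12(s-\log k)^+\le E(s)\le\tfrac12(s-S)^+. \label{eq:ES}
\end{align}

\section{Sampling Loss in Energy and Information} \label{sec:loss}
We first bound the loss from both sides by a modulus of continuity. We then evaluate the modulus in terms of one channel use and deduce the main theorem.

\subsection{A Modulus of Continuity}
For complex $\alpha$ and real $h$ on $\cX^n$, define the norms
\begin{align*}
\|\alpha\|_\circ=\max_{Q}\Big(\sum_{\bx}Q^n(\bx)|\alpha(\bx)|^2\Big)^{1/2},\qquad \|h\|_*=\max_{\|\alpha\|_\circ\le1}|\ip{h}{\alpha}|,
\end{align*}
where $Q$ ranges over distributions on $\cX$. The second maximum is the same over real and over complex $\alpha$. Taking $Q$ uniform shows that $\|\delta_{\bx}\|_*\le k^{n/2}$. For $0<t\le1$, let
\begin{align}
\omega(\bx,t)&=\max\big\{(W^nu)(\bx):\ u:\cY^n\to[-1,1],\ \|W^nu\|_\circ\le t\big\} \label{eq:omega}\\
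&=\min_{h\text{ real}}\big\{\|\delta_{\bx}-h\|_W+t\|h\|_*\big\}, \label{eq:dual}
\end{align}
and let $\omega_n(t)=\max_{\bx}\omega(\bx,t)$. To see the equality, note that $\{W^nu:-1\le u\le1\}$ is convex, is compact by weak-$*$ compactness, and has support function $\|\cdot\|_W$. The support function of its intersection with a norm ball is the infimal convolution of the two support functions.

The modulus depends on $\bx$ only through its type. It is nondecreasing in $t$, and $t\le\omega(\bx,t)\le1$. Scaling and multiplying the functions $u$ in \eqref{eq:omega} gives, for $0<q\le1$ and concatenated blocks $\bx\bx'$,
\begin{align}
\omega(\bx,qt)\ge q\,\omega(\bx,t),\qquad \omega(\bx\bx',tt')\ge\omega(\bx,t)\,\omega(\bx',t'). \label{eq:super}
\end{align}

\begin{lem} \label{lem:estimate}
Let $m\ge n^2$. There is an estimator $\hat\beta$, based on $m$ nonadaptive experiments, such that for every $\beta\in\Gamma_n$, with probability at least $1-k^ne^{-n^2/8}$,
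\begin{align*}
\|\hat\beta-\beta\|_\infty\le 3n\sqrt{(1+\sigma^2)N_n}\ \omega_n(m^{-1/2}).
\end{align*}
\end{lem}
\begin{IEEEproof}
Draw the $\bX_i$ independently from the law $\bar Q$ that picks a uniform type and then a uniform block of that type. Every $Q^n$ is constant on type classes, so $Q^n\le N_n\bar Q$. Pairing $h$ with $\alpha=h/\bar Q$ then shows that $\|h\|_{\bar Q}\le\sqrt{N_n}\|h\|_*$.

Fix $\bx$, and let $h$ attain \eqref{eq:dual} at $t=m^{-1/2}$. The statistic $T_ih(\bX_i)/\bar Q(\bX_i)$ has mean $\ip h\beta$, which is within $\|\delta_{\bx}-h\|_W$ of $\beta(\bx)$. Its variance is at most $(1+\sigma^2)N_n\|h\|_*^2$. Split the samples into $n^2$ groups of size at least $m/(2n^2)$. By Chebyshev's inequality, each group average has the stated accuracy with probability at least $3/4$. Let $\hat\beta(\bx)$ be their median. Hoeffding's inequality and a union bound over $\bx$ finish the proof.
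\end{IEEEproof}

Conversely, a perturbation with small norm $\|\cdot\|_\circ$ can be hidden from every strategy by permuting its coordinates.

\begin{lem} \label{lem:hide}
Let $b_0\in(0,1)$ and $u:\cY^n\to[-b_0,1-b_0]$, and suppose $\alpha=W^nu$ has $\|\alpha\|_\circ\le t$. For every $\eta>0$ and every strategy with $m$ experiments, there is a coordinate permutation $\pi$ such that the harvester $b(\by)=b_0+u(\pi\by)$ satisfies
\begin{align}
B_\beta(R)&\ge b_0+(1-R/C)\max\alpha-t\qquad\text{for all } 0\le R\le C, \label{eq:bench}\\
\mathbb{P}\big[\ip{\hat p}{\beta}>b_0+\eta\big]&\le\frac{N_nt^2}{\eta^2}+\frac{t\sqrt{N_nm}}{2\sigma}. \label{eq:hidden}
\end{align}
\end{lem}
\begin{IEEEproof}
As the channel is memoryless, $\beta=b_0+\alpha_\pi$ with $\alpha_\pi(\bx)=\alpha(\pi\bx)$. Let $P$ achieve capacity. Mix $P^n$, with weight $R/C$, and a point mass at a maximizer of $\alpha_\pi$. The mixture has $I\ge nR$ by concavity, and $|\ip{P^n}{\alpha_\pi}|\le t$. So \eqref{eq:bench} holds for every $\pi$.

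Now let $\pi$ be uniformly random. For fixed $\bx$, the block $\pi\bx$ is uniform on its type class, so
\begin{align}
\mathbb{E}_\pi\,\alpha_\pi(\bx)^2\le N_nt^2. \label{eq:perm}
\end{align}
Let $\mathbb{P}_0$ and $\mathbb{P}_\pi$ be the joint laws of the experiments, readings, and output under the harvesting functions $b_0$ and $b_0+\alpha_\pi$. The chain rule gives
\begin{align*}
D(\mathbb{P}_0\|\mathbb{P}_\pi)=\frac1{2\sigma^2}\,\mathbb{E}_0\sum_{i=1}^m\alpha_\pi(\bX_i)^2 .
\end{align*}
Since $\mathbb{P}_0$ does not depend on $\pi$, \eqref{eq:perm} and Pinsker's inequality bound the average total variation distance between $\mathbb{P}_0$ and $\mathbb{P}_\pi$ by $t\sqrt{N_nm}/(2\sigma)$. Also by \eqref{eq:perm}, $\mathbb{E}_\pi\mathbb{E}_0\ip{\hat p}{\alpha_\pi}^2\le N_nt^2$. By Markov's inequality, \eqref{eq:hidden} holds on average over $\pi$, and hence for some $\pi$.
\end{IEEEproof}

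\subsection{Reduction to One Channel Use}
We use standard facts about the Hardy spaces $\mathcal{H}^p$ of the unit disc \cite[Ch.~17]{Rudin1987}. A product of $n$ functions in $\mathcal{H}^2$ lies in $\mathcal{H}^{2/n}$. If $F\in\mathcal{H}^p$ for some $p>0$ and $F\not\equiv0$, then $\log|F|$ is integrable on the circle and
\begin{align}
\log|F(0)|\le\int\log|F|\,d\mu. \label{eq:jensen}
\end{align}

\begin{lem} \label{lem:disc}
If $\bx\in\cX^n$ has type $P$, then $\omega(\bx,e^{-ns/2})\le e^{-nE(s,P)}$ for all $s\ge0$.
\end{lem}
\begin{IEEEproof}
Let $u$ attain \eqref{eq:omega} and let $g\in\mathcal{G}$. The polynomial $F(z)=\ip{\bigotimes_ig_{x_i}(z)}{W^nu}$ has $F(0)=\omega(\bx,e^{-ns/2})$. Total variation is multiplicative on product measures, so $|F(z)|\le e^{nU_P(g(z))}$. For every $Q>0$, the Cauchy--Schwarz inequality gives $|F(z)|\le e^{-ns/2}\prod_i\|g_{x_i}(z)\|_Q$. Hence $|F(z)|\le e^{n(V_P(g(z))-s/2)}$. Insert the smaller of the two bounds into \eqref{eq:jensen} and optimize over $g$.
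\end{IEEEproof}

The reverse inequality needs a dual object that works against all designs at once. For $\gamma\in\mathbb{C}^{\cX}$, let
\begin{align*}
\|\gamma\|_{W^*}=\sup\{|\ip h\gamma|:\|h\|_W\le1\}\in[0,\infty].
\end{align*}
When this is finite, the Hahn--Banach theorem in $L^1(\sum_xW_x)$ gives a complex function $u$ with $Wu=\gamma$ and $|u|\le\|\gamma\|_{W^*}$.

\begin{lem} \label{lem:dual}
Fix $P$ and a closed arc $A$ of the unit circle with $\mu(A)=\theta\in(0,1)$. There are vector functions $\gamma_x=(\gamma_{xx'})_{x'\in\cX}$, for $x\in\supp P$, with entries in $\mathcal{H}^2$, such that
\begin{align}
\sum_xP(x)\log|\gamma_{xx}(0)|\ge\frac{\theta s}2-E(s,P)\qquad\text{for all }s\ge0, \label{eq:center}
\end{align}
and $\int J\,d\mu\le1$, where
\begin{align*}
J(z)=\begin{cases}\max_{x'}\sum_xP(x)|\gamma_{xx'}(z)|^2 & \text{if } z\in A,\\[2pt] \sum_xP(x)\|\gamma_x(z)\|_{W^*}^2 & \text{if } z\notin A.\end{cases}
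\end{align*}
\end{lem}
\begin{IEEEproof}
Throughout, rows are indexed by $x\in\supp P$.

\emph{Step 1: an optimal family of designs.} Call a vector $a=(a_x)$ attainable if
\begin{align*}
a_x=\int_A\|g_x(z)\|_{Q(z)}^2\,d\mu+\int_{A^c}\|g_x(z)\|_W^2\,d\mu
\end{align*}
for some $g\in\mathcal{G}$ and some continuous family $Q(z)$ of positive distributions on $\cX$. Both integrands dominate the squared modulus of the row sum, so $a_x\ge1$. Hence $\prod_xa_x^{P(x)}$ attains its minimum over the closure of the attainable set, say at $a^*$. By concavity of the logarithm, every attainable $a$ satisfies
\begin{align}
\frac12\sum_xP(x)\log a_x&\ge\int_AV_P(g)\,d\mu+\int_{A^c}U_P(g)\,d\mu \nonumber\\
&\ge\frac{\theta s}2+\int\min\Big\{U_P(g),V_P(g)-\frac s2\Big\}d\mu\ \ge\ \frac{\theta s}2-E(s,P). \label{eq:astar}
\end{align}
The final bound passes to $a^*$ by continuity.

\emph{Step 2: linearization.} For a matrix $f$, put $r_{x'}=(\sum_xP(x)|f_{xx'}|^2)^{1/2}$ and
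\begin{align*}
\nu_1(f)=\sum_{x'}r_{x'},\qquad \nu_0(f)=\Big(\sum_xP(x)\|f_x\|_W^2\Big)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align}
\nu_1(f)^2=\inf_{Q>0}\sum_xP(x)\|f_x\|_Q^2. \label{eq:design}
\end{align}
The choice $Q(x')\propto r_{x'}+\epsilon$ is continuous in $f$ and approaches this infimum as $\epsilon\downarrow0$, uniformly on bounded sets. On square-integrable matrix functions on the circle, define the seminorm
\begin{align*}
\Phi(f)=\Big(\int_A\nu_1(f)^2\,d\mu+\int_{A^c}\nu_0(f)^2\,d\mu\Big)^{1/2}.
\end{align*}
For a complex vector $\tau=(\tau_x)$, let $\phi(\tau)$ be the infimum of $\Phi(f)$ over matrix polynomials with $f_x(0)=\tau_x\delta_x/\sqrt{a_x^*}$. Then $\phi$ is a seminorm. If no $\tau_x$ vanishes, these polynomials are exactly $f_x=\tau_xg_x/\sqrt{a^*_x}$ with $g\in\mathcal{G}$. So \eqref{eq:design} gives
\begin{align*}
\phi(\tau)^2=\inf_{a\text{ attainable}}\sum_xP(x)|\tau_x|^2\frac{a_x}{a_x^*}\ \ge\ \prod_x|\tau_x|^{2P(x)}.
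\end{align*}
The last step uses the arithmetic-geometric mean inequality and the minimality of $a^*$. Letting $a\to a^*$ shows that $\phi(\mathbf 1)=1$. Therefore, for any $\tau$ and small $\epsilon>0$,
\begin{align*}
\epsilon\,\phi(\tau)\ge\phi(\mathbf 1+\epsilon\tau)-1\ge\prod_x|1+\epsilon\tau_x|^{P(x)}-1=\epsilon\re\sum_xP(x)\tau_x+o(\epsilon).
\end{align*}
Multiplying $\tau$ by a phase yields $|\sum_xP(x)\tau_x|\le\phi(\tau)$.

\emph{Step 3: duality.} By Step 2, the linear functional
\begin{align*}
\Lambda(f)=\sum_xP(x)\sqrt{a_x^*}\,f_{xx}(0)
\end{align*}
satisfies $|\Lambda|\le\Phi$ on the matrix polynomials with $f_{xx'}(0)=0$ for $x'\ne x$. By the Hahn--Banach theorem it extends to all square-integrable $f$ with the same bound. The extension is continuous on $L^2$, so
\begin{align*}
\Lambda(f)=\int\sum_xP(x)\ip{f_x}{\gamma_x}\,d\mu
\end{align*}
for some $\gamma\in L^2$. Under the pairing $\sum_xP(x)\ip{f_x}{\gamma_x}$, the squared dual norms of $\nu_1$ and $\nu_0$ are the two expressions that define $J$. The duality of $L^2$ spaces with values in a finite-dimensional normed space now gives $\int J\,d\mu\le1$; on $A^c$ we first take the quotient by the kernel of $\nu_0$.

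For $j\ge1$ and every constant matrix $f$, we have $\Lambda(z^jf)=0$. So the negative Fourier coefficients of $\gamma$ vanish, and its entries lie in $\mathcal{H}^2$. Testing with constant diagonal matrices gives $\gamma_{xx}(0)=\sqrt{a_x^*}$. Then \eqref{eq:center} follows from \eqref{eq:astar}.
\end{IEEEproof}

\begin{cor} \label{cor:split}
Let $\bx\in\cX^n$ have type $P$, and let $\delta_{\bx}=\sum_jh_j$ be a finite sum of real vectors. For all $\theta\in(0,1)$ and $s\ge0$,
\begin{align}
e^{n(\theta s/2-E(s,P))}\le\sum_j\|h_j\|_W^{1-\theta}\|h_j\|_*^{\theta}. \label{eq:split}
\end{align}
\end{cor}
\begin{IEEEproof}
Take $\gamma$ from Lem.~\ref{lem:dual} and let $\alpha(z)=\bigotimes_i\gamma_{x_i}(z)$. For almost every $z\in A$, the arithmetic-geometric mean inequality gives
\begin{align*}
\|\alpha(z)\|_\circ^2=\max_Q\prod_x\Big(\sum_{x'}Q(x')|\gamma_{xx'}(z)|^2\Big)^{nP(x)}\le J(z)^n.
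\end{align*}
For almost every $z\notin A$, we have $\alpha(z)=W^nu$ for a product function $u$ with $|u|\le\prod_i\|\gamma_{x_i}(z)\|_{W^*}\le J(z)^{n/2}$. Thus $F_j=\ip{h_j}{\alpha}\in\mathcal{H}^{2/n}$ is bounded by $\|h_j\|_*J^{n/2}$ on $A$ and by $\|h_j\|_WJ^{n/2}$ off $A$. Since $\int\log J\,d\mu\le0$, \eqref{eq:jensen} gives $|F_j(0)|\le\|h_j\|_W^{1-\theta}\|h_j\|_*^\theta$. Finally $\sum_jF_j(0)=\prod_i\gamma_{x_ix_i}(0)$, whose modulus is bounded below by \eqref{eq:center}.
\end{IEEEproof}

Two different decompositions of $\delta_{\bx}$ give the two facts we need about the modulus.

\begin{prop} \label{prop:exponent}
For every $s\ge0$, $\ \lim_{n\to\infty}-\frac1n\log\omega_n(e^{-ns/2})=E(s)$.
\end{prop}
\begin{IEEEproof}
Lem.~\ref{lem:disc} gives $\omega_n(e^{-ns/2})\le e^{-nE(s)}$. For the other direction, fix a rational $P$. Let $n$ run over multiples of its denominator, and let $\bx\in\cX^n$ have type $P$. By \eqref{eq:super} and Fekete's lemma,
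\begin{align*}
\psi(s):=\lim_n-\tfrac1n\log\omega(\bx,e^{-ns/2})=\inf_n-\tfrac1n\log\omega(\bx,e^{-ns/2}).
\end{align*}
The function $\psi$ is nondecreasing with $\psi(0)=0$. By \eqref{eq:super} it is $\frac12$-Lipschitz and midpoint convex, hence convex. We claim that $\psi(s_0)\le E(s_0,P)$ for each $s_0$.

We may assume $\psi(s_0)>0$. A supporting line of $\psi$ at $s_0$ then has slope $\theta_0/2$ with $\theta_0\in(0,1]$. Fix $q\in(0,1)$ and put $\theta=q\theta_0$. Since $\psi\ge0$, this line multiplied by $q$ still lies below $\psi$. The infimum formula gives
\begin{align*}
\omega(\bx,t)\le Mt^\theta\quad\text{for }0<t\le1,\qquad M:=e^{n(\theta s_0/2-q\psi(s_0))}.
\end{align*}
In particular $M\ge1$. Let $f_j$ attain \eqref{eq:dual} at $t=e^{-j}$; we may take $f_0=0$. Then $\|\delta_{\bx}-f_j\|_W\le Me^{-j\theta}$ and $\|f_j\|_*\le Me^{j(1-\theta)}$. Put $j_n=\lceil n\log k/(2(1-\theta))\rceil$, and decompose $\delta_{\bx}$ into
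\begin{align*}
h_j=f_j-f_{j-1}\quad(1\le j\le j_n),\qquad h_{j_n+1}=\delta_{\bx}-f_{j_n}.
\end{align*}
Every piece satisfies $\|h_j\|_W\le6Me^{-j\theta}$ and $\|h_j\|_*\le2Me^{j(1-\theta)}$. For the last piece this uses $\|\delta_{\bx}\|_*\le k^{n/2}\le e^{j_n(1-\theta)}$. So \eqref{eq:split} gives
\begin{align*}
e^{n(\theta s_0/2-E(s_0,P))}\le6(j_n+1)M .
\end{align*}
As $j_n=O(n)$, we get $q\psi(s_0)\le E(s_0,P)$. Letting $q\uparrow1$ proves the claim.

Other block lengths are reached by appending a bounded number of letters, which costs a constant factor by \eqref{eq:super}. Thus $\limsup-\frac1n\log\omega_n(e^{-ns/2})\le E(s,P)$ for every rational $P$. By Lem.~\ref{lem:basic}, the infimum over rational $P$ is $E(s)$.
\end{IEEEproof}

\begin{prop} \label{prop:one}
If $0\le s<S$, then $\omega_n(e^{-ns/2})\to1$.
\end{prop}
\begin{IEEEproof}
Choose $P$ with $E(S,P)=0$, and blocks $\bx\in\cX^n$ whose types $P_n$ tend to $P$. Let $w=\liminf\omega(\bx,e^{-ns/2})$, and pass to a subsequence along which this is a limit. Fix $\eta\in(0,S)$ and $c>0$. By Lem.~\ref{lem:basic}, $E(S-\eta,P_n)=0$ for large $n$.

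Let $f$ and $f'$ attain \eqref{eq:dual} at $t=e^{-ns/2}$ and $t=e^{-n(S+\eta)/2}$, respectively. Since $E(S+\eta)>0$, Lem.~\ref{lem:disc} gives $\|\delta_{\bx}-f'\|_W\to0$. The three pieces of $\delta_{\bx}=f+(f'-f)+(\delta_{\bx}-f')$ therefore satisfy
\begin{align*}
\|f\|_W&\le2, & \|f\|_*&\le e^{ns/2},\\
\|f'-f\|_W&\le w+o(1), & \|f'-f\|_*&\le2e^{n(S+\eta)/2},\\
\|\delta_{\bx}-f'\|_W&=o(1), & \|\delta_{\bx}-f'\|_*&\le e^{O(n)}.
\end{align*}
Apply \eqref{eq:split} at $S-\eta$ with $\theta=2c/n$, and let $n\to\infty$. This gives
\begin{align*}
e^{c(S-\eta)}\le2e^{cs}+we^{c(S+\eta)}.
\end{align*}
Letting $\eta\downarrow0$ yields $w\ge1-2e^{-c(S-s)}$. Now let $c\to\infty$.
\end{IEEEproof}

\subsection{Energy and Information Losses}
We can now prove the main result.

\begin{thm} \label{thm:main}
Let the channel have a finite input alphabet and capacity $C>0$. Fix $0\le R<C$ and $s>0$, and let $m_n=\lceil e^{ns}\rceil$.
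\begin{enumerate}
\item The energy loss satisfies
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\Delta_n(R,m_n)=E(s),
\end{align*}
and nonadaptive experiments attain this exponent. In particular, the loss decays exponentially if $s>S$.
\item If $s<S$, then $\liminf_{n\to\infty}\Delta_n(R,m_n)\ge1-R/C$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Take $\hat\beta$ from Lem.~\ref{lem:estimate}, and let $\hat p$ maximize $\ip p{\hat\beta}$ subject to $I(p)\ge nR$. The shortfall is at most $2\|\hat\beta-\beta\|_\infty$, and never more than one. With Lem.~\ref{lem:disc}, this gives $\Delta_n(R,m_n)\le e^{-nE(s)+O(\log n)}$.

For the converse, fix $s'>s$ and put $t=e^{-ns'/2}$. Apply Lem.~\ref{lem:hide} with $b_0=\frac12$, $\eta=2\sqrt{N_n}\,t$, and $u$ equal to half a function attaining $\omega_n(t)$. The right side of \eqref{eq:hidden} is $\frac14+o(1)$. The shortfall is never negative, so for large $n$
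\begin{align}
\Delta_n(R,m_n)\ge\tfrac12\Big[(1-R/C)\max\alpha-3\sqrt{N_n}\,t\Big], \label{eq:lower}
\end{align}
where $\max\alpha\ge\omega_n(t)/2=e^{-nE(s')+o(n)}$ by Prop.~\ref{prop:exponent}. Thm.~\ref{thm:threshold} below, whose proof does not use the present theorem, shows that $S\ge C>0$. Hence $E(s')<s'/2$ by \eqref{eq:ES}, and the first term of \eqref{eq:lower} dominates. Letting $s'\downarrow s$ proves the first claim.

For the second claim, fix $s<s'<s''<S$ and $\epsilon\in(0,\frac14)$. By Prop.~\ref{prop:one}, $\omega_l(e^{-ls''/2})\to1$ as $l\to\infty$. Lem.~\ref{lem:amplify} in the Appendix then provides, for all large $n$, a function $u:\cY^n\to[-\epsilon,1-\epsilon]$ with $\max W^nu\ge1-3\epsilon$ and $\|W^nu\|_\circ\le e^{-ns'/2}$. Apply Lem.~\ref{lem:hide} with $b_0=\eta=\epsilon$. For every strategy we obtain a $\beta\in\Gamma_n$ such that
\begin{align}
B_\beta(R')\ge1-R'/C-2\epsilon-o(1)\ \text{ for all }R'\in[0,C],\qquad \mathbb{P}\big[\ip{\hat p}\beta>2\epsilon\big]=o(1). \label{eq:fail}
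\end{align}
The $o(1)$ terms do not depend on the strategy. So $\liminf\Delta_n(R,m_n)\ge1-R/C-4\epsilon$, and $\epsilon$ is arbitrary.
\end{IEEEproof}

In terms of the number of samples, the loss is $m^{-E(s)/s+o(1)}$. The same threshold governs the information loss under a fixed energy requirement. In the next statement a strategy may output any input distribution.

\begin{cor} \label{cor:info}
Let $m_n=\lceil e^{ns}\rceil$ experiments be available.
\begin{enumerate}
\item Let $s>S$ and $\eta>0$. For each requirement $B$ there is a strategy such that, uniformly over $\beta\in\Gamma_n$ with $\max\beta\ge B+\eta$, with probability tending to one,
\begin{align*}
\ip{\hat p}\beta\ge B\quad\text{and}\quad\tfrac1nI(\hat p)\ge C_\beta(B)-e^{-nE(s)+o(n)}.
\end{align*}
\item Let $0<s<S$ and $0<B<1$. For every sequence of strategies there are $\beta\in\Gamma_n$ with $C_\beta(B)\ge(1-B)C-o(1)$ for which $\mathbb{P}[\ip{\hat p}\beta\ge B]\to0$.
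\end{enumerate}
\end{cor}
\begin{IEEEproof}
Let $\epsilon_n\le e^{-nE(s)+o(n)}$ be the accuracy in Lem.~\ref{lem:estimate}. Let $\hat p$ maximize $I(p)$ subject to $\ip p{\hat\beta}\ge B+\epsilon_n$, and be arbitrary if there is no such $p$. Suppose $\|\hat\beta-\beta\|_\infty\le\epsilon_n$. Mix an optimizer for $C_\beta(B)$ with a point mass of weight $2\epsilon_n/\eta$ at a maximizer of $\beta$. This mixture has energy at least $B+2\epsilon_n$, so it is feasible, and its rate is at least $C_\beta(B)-2\epsilon_nC/\eta$. Also $\ip{\hat p}\beta\ge B$. This proves the first claim.

Lem.~\ref{lem:hide}, and hence \eqref{eq:fail}, did not use any constraint on $I(\hat p)$. The second claim follows from \eqref{eq:fail} by letting $\epsilon\to0$ sufficiently slowly.
\end{IEEEproof}

For continuous outputs, even a perfect energy meter does not help. The randomness of the channel already acts as reading noise.

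\begin{cor} \label{cor:meter}
If every $W_x$ is atomless, Thm.~\ref{thm:main} also holds when each reading is the exact harvested energy $T_i=b(\bY_i)$, where the output $\bY_i\sim W^n_{\bX_i}$ is not observed and the supremum in \eqref{eq:loss} is over harvesters $b$.
\end{cor}
\begin{IEEEproof}
Lem.~\ref{lem:estimate} uses only that the readings are unbiased and have bounded second moment. For the converses, multiply $u$ by a fixed factor slightly below one, so that $\beta$ stays bounded away from $0$ and $1$. By Lyapunov's convexity theorem in the form of \cite{DvoretzkyWW1951}, every $\beta\in\Gamma_n$ arises from a $\{0,1\}$-valued harvester. The readings are then Bernoulli with mean $\beta(\bX_i)$. Each experiment contributes at most a constant times $\alpha_\pi(\bX_i)^2$ to the relative entropy, so Lem.~\ref{lem:hide} holds with a different constant in place of $\sigma$. Finally let the factor tend to one.
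\end{IEEEproof}

\section{Sampling Threshold and Capacity} \label{sec:threshold}
As a baseline, suppose an experiment revealed the output $\bY$ together with $b(\bY)$. Send i.i.d.\ inputs from a capacity-achieving $P$, and let $L=dW^n_{\bx}/d(PW)^n$. The statistic $b(\bY)L(\bY)1\{L(\bY)\le e^{n(C+\epsilon)}\}$ has second moment at most $e^{n(C+\epsilon)}$. Since $D(W_x\|PW)\le C$ for all $x$, the law of large numbers shows that its bias for $\beta(\bx)$ vanishes uniformly in $\bx$. So $e^{n(C+2\epsilon)}$ such experiments suffice, by the median argument of Lem.~\ref{lem:estimate}. The next theorem shows that energy readings alone typically need exponentially more.

\begin{thm} \label{thm:threshold}
The threshold satisfies $C\le S\le\log k$. Moreover:
\begin{enumerate}
\item If $S=C$, then capacity is achieved by a distribution whose inputs have pairwise mutually singular output laws.
\item $S=\log k$ if and only if for each $x\in\cX$ there is a function $u_x:\cY\to[-1,1]$ with $Wu_x=\delta_x$.
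\end{enumerate}
\end{thm}
\begin{IEEEproof}
The bound $S\le\log k$ was noted in Sec.~\ref{sec:formulation}. Let $P$ achieve capacity. Merging equivalent inputs, we may assume that the laws $W_x$, $x\in\supp P$, are distinct. Write $W_xf=\int f\,dW_x$. For families $f=(f_x)$ and $f'=(f'_x)$ of bounded measurable functions on $\cY$, define
\begin{align*}
\Psi(Q;f,f')=\sum_xP(x)\Big[W_xf_x+W_xf'_x-\log\sum_{x'}Q(x')\,(W_{x'}e^{f_x})(W_{x'}e^{f'_x})\Big].
\end{align*}
This is continuous in $Q$, so $\Psi(Q)=\sup_{f,f'}\Psi(Q;f,f')$ attains its minimum. We first show that
\begin{align}
S\ge\min_Q\Psi(Q). \label{eq:Psi}
\end{align}
Let $s,\epsilon>0$ with $s+2\epsilon<\min\Psi$. By compactness there is a finite list of pairs $(f,f')$ such that each $Q$ has $\Psi(Q;f,f')>s+2\epsilon$ for some pair in the list. Take blocks $\bx$ whose types tend to $P$. Let $\mathcal{T}$ be the set of $\by$ such that
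\begin{align*}
\sum_i\big(f_{x_i}(y_i)-W_{x_i}f_{x_i}\big)\ge-n\epsilon/2
\end{align*}
for every family that occurs in the list, in either position. Then $W^n_{\bx}(\mathcal{T})\to1$ by Chebyshev's inequality. The sum $\sum_{\bx'}Q^n(\bx')W^n_{\bx'}(\mathcal{T})^2$ is the probability that two conditionally independent outputs of one $Q^n$-distributed input both lie in $\mathcal{T}$. By the Chernoff bound it is at most $\exp\{-n(\Psi(Q;f,f')-\epsilon-o(1))\}$ for each listed pair, uniformly in $Q$. So $\|W^n1_{\mathcal{T}}\|_\circ^2\le e^{-ns}$ for large $n$. Lem.~\ref{lem:disc} now forces $E(s)=0$, which proves \eqref{eq:Psi}.

With $f'=0$, the Donsker--Varadhan formula \cite{PolyanskiyW2025} gives
\begin{align*}
\Psi(Q)\ge\sum_xP(x)D(W_x\|QW)=C+D(PW\|QW).
\end{align*}
Hence $S\ge C$.

Suppose $S=C$. Then some $Q$ has $\Psi(Q)=C$, and so $QW=PW$. For $x\in\supp P$, let $L_x=dW_x/d(QW)\le1/P(x)$, and define the distribution $Q_x(x')=Q(x')W_{x'}L_x$. Take $f_x=\log(L_x+\epsilon)$, let $\epsilon\downarrow0$, and then optimize over $f'$. This gives
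\begin{align*}
C=\Psi(Q)\ge C+\sum_xP(x)D(W_x\|Q_xW),
\end{align*}
so $Q_xW=W_x$. Recall that $D(W_{x'}\|PW)\le C$ for all $x'$, with equality on $\supp P$. Therefore
\begin{align*}
C\ge\sum_{x'}Q_x(x')D(W_{x'}\|PW)=\sum_{x'}Q_x(x')D(W_{x'}\|W_x)+C,
\end{align*}
and $W_{x'}=W_x$ for all $x'\in\supp Q_x$. Now let $x\ne\tilde x$ lie in $\supp P$, and pick $x'\in\supp Q_{\tilde x}$. Then $Q(x')>0$ and $W_{x'}=W_{\tilde x}\ne W_x$. Hence $Q_x(x')=0$, that is, $W_{\tilde x}L_x=0$. Since $L_x>0$ almost surely under $W_x$, the two laws are mutually singular. This proves 1).

For 2), suppose first that the functions $u_x$ exist. Then $u=\bigotimes_iu_{x_i}$ has $W^nu=\delta_{\bx}$, and $\|\delta_{\bx}\|_\circ^2=k^{-n}$ if $\bx$ has uniform type. So $\omega(\bx,k^{-n/2})=1$, and Lem.~\ref{lem:disc} gives $E(\log k)=0$.

Conversely, suppose $E(\log k,P)=0$ for some $P$. By \eqref{eq:Ebounds}, this $P$ is uniform. Take $\gamma$ from Lem.~\ref{lem:dual}, for any $\theta$, and let $G=\prod_x|\gamma_{xx}|^{2/k}$. On $A$, each $x$ satisfies
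\begin{align}
|\gamma_{xx}|^2\le\sum_{\tilde x}|\gamma_{\tilde xx}|^2\le kJ, \label{eq:onA}
\end{align}
so $G\le kJ$. Off $A$,
\begin{align}
G\le\frac1k\sum_x|\gamma_{xx}|^2\le\frac1k\sum_x\|\gamma_x\|_{W^*}^2=J. \label{eq:offA}
\end{align}
By \eqref{eq:center} and \eqref{eq:jensen},
\begin{align*}
\theta\log k\le\int\log G\,d\mu\le\theta\log k+\int\log J\,d\mu\le\theta\log k.
\end{align*}
So $G>0$, and \eqref{eq:onA} and \eqref{eq:offA} are equalities, almost everywhere. By \eqref{eq:onA}, the off-diagonal entries of $\gamma$ vanish almost everywhere on $A$. They lie in $\mathcal{H}^2$, so they vanish identically and $\gamma_x=\gamma_{xx}\delta_x$. Equality in \eqref{eq:offA} then gives $\|\delta_x\|_{W^*}=1$. Hence $\delta_x=Wu$ for a complex $u$ with $|u|\le1$, and we take $u_x=\re u$.
\end{IEEEproof}

As an example, consider the $k$-ary erasure channel with erasure probability $p\in(0,1)$. The equation $Wu_x=\delta_x$ with $|u_x|\le1$ forces $u_x=1$ at $x$ and at the erasure symbol, and $u_x=-p/(1-p)$ elsewhere. Thus $S=\log k$ exactly when $p\le\frac12$. In that range \eqref{eq:ES} gives the closed form
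\begin{align*}
E(s)=\tfrac12(s-\log k)^+,
\end{align*}
which is also the exponent of the noiseless channel. For $p>\frac12$ we have $C<S<\log k$. The same strict inequalities hold whenever the laws $W_x$ are mutually absolutely continuous, as in the next section.

\section{Sampling Loss in Gaussian Channels} \label{sec:gaussian}
Let $\cX\subset\mathbb{R}^d$ be a fixed finite constellation with at least two points, and let $W_x=\mathcal{N}(\sqrt\rho\,x,I_d)$ with SNR parameter $\rho>0$. For $d=2$, a block models a multicarrier symbol with $n$ equally strong subcarriers. We first ask whether the smoothness assumption of \cite{SeoV2019} helps.

\begin{thm} \label{thm:sobolev}
Fix an integer $\lambda\ge1$ and $K>0$. Restrict the supremum in \eqref{eq:loss} to harvesters $b:\mathbb{R}^{dn}\to[0,1]$ whose partial derivatives of orders $1,\ldots,\lambda$ are bounded in absolute value by $K$. For $0\le R<C$ and $s>0$, the resulting loss with $\lceil e^{ns}\rceil$ experiments still has exponent $E(s)$. If $s<S$, its limit inferior is positive.
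\end{thm}
\begin{IEEEproof}
Only the lower bounds need proof. Let $\tilde W$ be the same channel with noise covariance $(1+\xi)I_d$, where $\xi\in(0,1]$, and let $\tilde\omega_n$ be its modulus. For $|u|\le1$, let $\tilde u$ be the convolution of $u$ with $\mathcal{N}(0,\xi I_{dn})$, so that $W^n\tilde u=\tilde W^nu$. Differentiating the Gaussian kernel and using the Cauchy--Schwarz inequality bounds the partial derivatives of $\tilde u$ up to order $\lambda$ by $\sqrt{\lambda!}\,\xi^{-\lambda/2}$. So there is $c\in(0,\frac12]$, independent of $n$, such that $\frac12+c\tilde u$ and all its coordinate permutations are admissible. Consequently, for $s'>s$ and $t=e^{-ns'/2}$, the restricted loss satisfies \eqref{eq:lower} with $\max\alpha\ge c\,\tilde\omega_n(t)$.

For a fixed length $l$, we have $\tilde W^lu\to W^lu$ as $\xi\downarrow0$. Rescaling an optimal $u$ by a factor tending to one shows that
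\begin{align}
\liminf_{\xi\downarrow0}\tilde\omega_l(t')\ge\omega_l(t')\qquad\text{for fixed } l \text{ and } t'. \label{eq:cont}
\end{align}
Take $\epsilon>0$ with $E(s')+\epsilon<s'/2$. By Prop.~\ref{prop:exponent} and \eqref{eq:cont}, there are $l$ and $\xi$ with $\tilde\omega_l(e^{-ls'/2})>e^{-l(E(s')+\epsilon)}$. Then \eqref{eq:super} gives $\tilde\omega_n(t)\ge e^{-n(E(s')+\epsilon)-O(1)}$. Letting $\epsilon\downarrow0$ and $s'\downarrow s$ gives the exponent.

If $s<S$, choose $s<s'<s''<S$. Take $\eta$ and $l_0$ from Lem.~\ref{lem:amplify} with $\epsilon=\frac16$; they do not depend on the channel. By Prop.~\ref{prop:one} and \eqref{eq:cont}, there are $l\ge l_0$ and $\xi$ with $\tilde\omega_l(e^{-ls''/2})\ge1-\eta$. Applying the lemma to $\tilde W$ gives $\tilde\omega_n(t)\ge\frac12$ for all large $n$.
\end{IEEEproof}

Next we evaluate the threshold at low SNR. In terms of capacity, its leading term is the same for every constellation.

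\begin{thm} \label{thm:lowsnr}
For a fixed finite constellation, $S=(1+o(1))\,C\log(1/C)$ as $\rho\to0$.
\end{thm}
\begin{IEEEproof}
Let $r=\max_{x\in\cX}|x|$, let $\Var(P)$ be the trace of the covariance matrix of $P$, and put $\kappa=\frac\rho2\max_P\Var(P)$. Mutual information is at most $\frac\rho2\Var(P)$, and for fixed $P$ it equals $\frac\rho2\Var(P)+o(\rho)$ \cite{Verdu2002}. So $C=(1+o(1))\kappa$, and it suffices to show that $S=(1+o(1))\kappa\log(1/\rho)$.

For the lower bound, fix $\rho<r^{-2}$. Take blocks $\bx$ whose types $P_n$ tend to a maximizer of the variance, and let $\bar x$ be the mean of $P_n$. The vectors $v_i=(x_i-\bar x)/\sqrt{n\Var(P_n)}$ satisfy $\sum_iv_i=0$ and $\sum_i|v_i|^2=1$. Let $\varphi_\ell$ be the Hermite functions, defined by
\begin{align*}
\sum_{\ell\ge0}\varphi_\ell(y)\frac{w^\ell}{\sqrt{\ell!}}=\pi^{-1/4}e^{-y^2/2+\sqrt2wy-w^2/2}.
\end{align*}
They satisfy $|\varphi_\ell|\le\pi^{-1/4}<1$ \cite{Indritz1961}. Put $u(\by)=\varphi_\ell(\sum_iv_i\cdot y_i)$. Integrating the generating function against $\mathcal{N}(\tau,1)$ gives
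\begin{align*}
(W^nu)(\bx')=(4\pi)^{-1/4}\,\frac{(\tau/\sqrt2)^\ell}{\sqrt{\ell!}}\,e^{-\tau^2/4},\qquad \tau=\sqrt\rho\sum_iv_i\cdot x_i'.
\end{align*}
At $\bx'=\bx$ we have $\tau>0$ and $\tau^2/2=n\kappa+o(n)$. Choose $\ell$ as the integer part of this value. Stirling's formula then shows that $(W^nu)(\bx)$ is of order $n^{-1/4}$.

Under any $Q^n$, the variable $\tau$ has mean zero, and Hoeffding's inequality gives $\mathbb{P}[\tau^2/2>y]\le2e^{-y/(\rho r^2)}$. Hence $\mathbb{E}(\tau^2/2)^\ell\le2\,\ell!\,(\rho r^2)^\ell$, and so $\|W^nu\|_\circ^2\le(\rho r^2)^\ell$. By Lem.~\ref{lem:disc}, $E(s)=0$ whenever $s<\kappa\log(1/(\rho r^2))$. Thus
\begin{align*}
S\ge\kappa\log\frac1{\rho r^2}.
\end{align*}

For the upper bound, let $\bx$ be any block, with type $P$ and mean $\bar x$. For complex $|\zeta|\le2$, put $g_x(\zeta)=(1-\zeta)P+\zeta\delta_x$. The constants in the $O(\cdot)$ terms below depend only on the constellation. With respect to $\mathcal{N}(0,I_d)$, the measure $g_x(\zeta)W$ has density $1+\chi$, where $\chi$ has mean zero and
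\begin{align*}
\chi(y)=\sqrt\rho\,\big(\bar x+\zeta(x-\bar x)\big)\cdot y+O(\rho)\quad\text{in }L^3.
\end{align*}
For all complex $\chi$ we have $|1+\chi|\le1+\re\chi+\frac12(\im\chi)^2+O(|\chi|^3)$. Integrating gives
\begin{align}
\sum_xP(x)\log\|g_x(\zeta)\|_W\le\kappa(\im\zeta)^2+O(\rho^{3/2}). \label{eq:outer}
\end{align}
For $x\in\supp P$, the vector $g_x(\zeta)$ is supported on $\supp P$, and there $\|g_x(\zeta)\|_P^2=1+|\zeta|^2(1/P(x)-1)$. So
\begin{align}
\sum_xP(x)\log\|g_x(\zeta)\|_P\le k|\zeta|^2/2. \label{eq:inner}
\end{align}
Let $u$ attain $\omega(\bx,e^{-nS/2})$, and consider the entire function
\begin{align*}
F(\zeta)=e^{n\kappa\zeta^2/2}\,\Big\langle\bigotimes\nolimits_ig_{x_i}(\zeta),\,W^nu\Big\rangle .
\end{align*}
Fix $q\in(1,2]$, and bound the pairing in the two ways used in Lem.~\ref{lem:disc}. Since $(\im\zeta)^2+\frac12\re\zeta^2=\frac12|\zeta|^2$, \eqref{eq:outer} gives $\frac1n\log|F|\le\kappa q^2/2+O(\rho^{3/2})$ on $|\zeta|=q$. On $|\zeta|=\sqrt\rho$, \eqref{eq:inner} gives $\frac1n\log|F|\le-S/2+O(\rho)$. Apply Hadamard's three-circles theorem at $\zeta=1$. The inner circle has weight $\theta=\log q/\log(q/\sqrt\rho)$, which tends to zero with $\rho$. We obtain
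\begin{align*}
\frac1n\log\omega(\bx,e^{-nS/2})\le-\frac{\theta S}2+\frac{\kappa(q^2-1)}2+o(\rho),
\end{align*}
uniformly in $n$ and $\bx$. By Prop.~\ref{prop:exponent}, the maximum of the left side over $\bx$ tends to $-E(S)=0$ as $n\to\infty$. Hence
\begin{align*}
S\le\Big(\frac{q^2-1}{2\log q}+o(1)\Big)\kappa\log\frac1\rho .
\end{align*}
Letting $q\downarrow1$ completes the proof.
\end{IEEEproof}

The hard harvester in this proof has a simple form. It is an analytic function of one linear filter output, and the difficulty lies in finding the filter.

\section{Conclusion} \label{sec:conclusion}
For a known memoryless channel with finite input alphabet, and rates below capacity, we have found the exact exponent of the energy loss caused by knowing a block harvester only through noisy samples. The number of experiments needed has a sharp threshold $S$, which also governs the information loss. This threshold exceeds capacity unless capacity is achieved by perfectly distinguishable inputs.

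Two design lessons follow for Gaussian channels with finite constellations. Smoothness of fixed order does not lower the worst-case exponent, so a guarantee with fewer measurements needs a more specific model of the circuit. In addition, recording the received waveform during calibration saves an exponential factor, whereas a more accurate meter for the harvested energy does not change the exponent.

Several questions remain open. We have not treated continuous input alphabets, or noiseless access to the mean $\beta$. For $R>0$ and $s<S$ we have only a lower bound on the limiting loss. Finally, our codewords span many harvester blocks, which permits time-sharing. If a codeword must fit inside one block, the threshold may depend on the rate.

\section*{Appendix}
The functions in \eqref{eq:omega} take both signs, so they can only perturb a harvester of energy $\frac12$ by at most $\frac12$. The strong converse needs a perturbation that is almost nonnegative. We obtain one from the following known bound on approximate degree.

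\begin{lem}[Paturi \cite{Paturi1992}; see also \cite{deWolf2008}] \label{lem:paturi}
For each $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. Suppose $f:\{\pm1\}^L\to\{0,1\}$ depends only on the number $j$ of entries equal to $-1$, and vanishes for $j>r$, where $r\ge1$. Then some real polynomial of degree at most $c_\epsilon\sqrt{Lr}$ is within $\epsilon$ of $f$ on $\{\pm1\}^L$.
\end{lem}

\begin{lem} \label{lem:amplify}
Let $0<\epsilon<\frac14$ and $0<s'<s''$. There are $\eta>0$ and $l_0$, depending only on these three numbers, with the following property. If a channel has $\omega_l(e^{-ls''/2})\ge1-\eta$ for one length $l\ge l_0$, then for all large $n$ there is $u:\cY^n\to[-\epsilon,1-\epsilon]$ with
\begin{align*}
\max W^nu\ge1-3\epsilon,\qquad\|W^nu\|_\circ\le e^{-ns'/2}.
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $c=c_{\epsilon/2}$, and choose $\eta\in(0,1)$ and $l_0$ such that
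\begin{align}
(1-c\sqrt\eta)s''-\frac{2\log2}{l_0}>s'. \label{eq:choice}
\end{align}
Put $L=\lfloor n/l\rfloor$. Apply Lem.~\ref{lem:paturi} to the indicators of $\{j\le\eta L,\ j\text{ even}\}$ and $\{j\le\eta L,\ j\text{ odd}\}$, and subtract. This gives a polynomial $G$ of degree at most $c\sqrt\eta L$ that is within $\epsilon$ of $(-1)^j1\{j\le\eta L\}$. Let $F$ be the multilinear polynomial that agrees on $\{\pm1\}^L$ with
\begin{align*}
(1-2\epsilon)\,v_1\cdots v_L\,G(v).
\end{align*}
Multiplication by $v_1\cdots v_L=(-1)^j$ replaces each multilinear monomial by its complement. So every monomial of $F$ has degree at least $(1-c\sqrt\eta)L$. On the vertices, $F$ lies in $[-\epsilon,1-\epsilon]$, and $F\ge(1-2\epsilon)(1-\epsilon)>1-3\epsilon$ when $j\le\eta L$. By multilinearity $F$ maps $[-1,1]^L$ into $[-\epsilon,1-\epsilon]$, and its coefficients have modulus at most one.

Let $u_0$ and $\bx_0$ attain $\omega_l(e^{-ls''/2})$, and let $\alpha_0=W^lu_0$. Split $\by$ into $L$ sub-blocks of length $l$, ignoring the remainder, and set
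\begin{align*}
u(\by)=F\big(u_0(\by^{(1)}),\ldots,u_0(\by^{(L)})\big).
\end{align*}
By independence and multilinearity, $(W^nu)(\bx)=F(\alpha_0(\bx^{(1)}),\ldots,\alpha_0(\bx^{(L)}))$. If every sub-block of $\bx$ equals $\bx_0$, this is the mean of $F$ at a random vertex whose entries are independently $-1$ with probability $(1-\alpha_0(\bx_0))/2\le\eta/2$. Then $j\le\eta L$ with probability tending to one, so the mean is at least $1-3\epsilon$ for large $n$.

Finally, $F$ has at most $2^L$ monomials, and $\|\cdot\|_\circ$ is submultiplicative on tensor products. Hence
\begin{align*}
\|W^nu\|_\circ\le2^L\exp\big\{-(1-c\sqrt\eta)Lls''/2\big\},
\end{align*}
which is at most $e^{-ns'/2}$ for large $n$ by \eqref{eq:choice}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Varshney2008}
L.~R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008, pp. 1612--1616.

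\bibitem{ClerckxZSNKP2019}
B.~Clerckx, R.~Zhang, R.~Schober, D.~W.~K. Ng, D.~I. Kim, and H.~V. Poor, ``Fundamentals of wireless information and power transfer: From {RF} energy harvester models to signal and system designs,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, no.~1, pp. 4--33, 2019.

\bibitem{SeoV2019}
D.~Seo and L.~R. Varshney, ``Information and energy transmission with experimentally-sampled harvesting functions,'' arXiv:1807.06493, 2018.

\bibitem{NiesenSW2006}
U.~Niesen, D.~Shah, and G.~Wornell, ``Sampling distortion measures,'' in \emph{Proc. 44th Annu. Allerton Conf. Commun. Control Comput.}, 2006.

\bibitem{SeoK2023}
D.~Seo and Y.~Kim, ``Information and energy transmission with wavelet-reconstructed harvesting functions,'' arXiv:2304.01560, 2023.

\bibitem{Clerckx2018}
B.~Clerckx, ``Wireless information and power transfer: Nonlinearity, waveform design, and rate-energy tradeoff,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~4, pp. 847--862, 2018.

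\bibitem{ShaninCS2020}
N.~Shanin, L.~Cottatellucci, and R.~Schober, ``Markov decision process based design of {SWIPT} systems: Non-linear {EH} circuits, memory, and impedance mismatch,'' arXiv:2004.03429, 2020.

\bibitem{VarastehHC2020}
M.~Varasteh, J.~Hoydis, and B.~Clerckx, ``Learning to communicate and energize: Modulation, coding and multiple access designs for wireless information-power transmission,'' arXiv:1909.06492, 2019.

\bibitem{ChatterjeeD2018}
S.~Chatterjee and P.~Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, no.~2, pp. 1099--1135, 2018.

\bibitem{EldowaCMR2024}
K.~Eldowa, N.~Cesa-Bianchi, A.~M. Metelli, and M.~Restelli, ``Information capacity regret bounds for bandits with mediator feedback,'' arXiv:2402.10282, 2024.

\bibitem{DonohoL1991}
D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, {II},'' \emph{Ann. Statist.}, vol.~19, no.~2, pp. 633--667, 1991.

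\bibitem{PolyanskiyW2019}
Y.~Polyanskiy and Y.~Wu, ``Dualizing {Le Cam}'s method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{PolyanskiySW2017}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu, ``Sample complexity of population recovery,'' in \emph{Proc. Conf. Learning Theory}, 2017.

\bibitem{LiQZ2026}
S.-B. Li, H.~Qiu, and X.~Zhang, ``Strong converse exponents of quantum soft covering and privacy amplification,'' arXiv:2608.16452, 2026.

\bibitem{GeorgeBT2026}
I.~George, M.~Berta, and M.~Tomamichel, ``R\'enyi quantum conditional mutual information,'' arXiv:2612.34883, 2026.

\bibitem{CoifmanCRSW1982}
R.~R. Coifman, M.~Cwikel, R.~Rochberg, Y.~Sagher, and G.~Weiss, ``A theory of complex interpolation for families of {B}anach spaces,'' \emph{Adv. Math.}, vol.~43, no.~3, pp. 203--229, 1982.

\bibitem{Paturi1992}
R.~Paturi, ``On the degree of polynomials that approximate symmetric {B}oolean functions,'' in \emph{Proc. 24th ACM Symp. Theory Comput.}, 1992, pp. 468--474.

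\bibitem{CsiszarK2011}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{Rudin1987}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.

\bibitem{DvoretzkyWW1951}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol.~1, pp. 59--74, 1951.

\bibitem{PolyanskiyW2025}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{Verdu2002}
S.~Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp. 1319--1343, 2002.

\bibitem{Indritz1961}
J.~Indritz, ``An inequality for {H}ermite polynomials,'' \emph{Proc. Amer. Math. Soc.}, vol.~12, no.~6, pp. 981--983, 1961.

\bibitem{deWolf2008}
R.~de~Wolf, ``A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions,'' \emph{Quantum Inf. Comput.}, vol.~8, no.~10, pp. 943--950, 2008.

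\end{thebibliography}
\end{document}
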